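# Data Aggregation with Clustering: A Short Proof of Consistency and Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Data Aggregation with Clustering (DAC) algorithm of Cohen, Zhang, and Jiao (2022) learns which demand coefficients are shared among items and then refits a generalized linear model. We give a short proof of its main guarantee: the estimator is consistent, the limiting probability of selecting a wrong structure vanishes with the significance level, and the estimation error concentrates exponentially. The setting has fixed numbers of items and features, independent data with bounded features and sub-Gaussian noise, nonsingular information, and exact $k$-means with known cluster counts. One random variable controls the initial fit, the detection of unequal coefficients, the clustering, and the refit. The probabilistic inputs are Hoeffding's inequality and the central limit theorem. The tail bound is Gaussian at every error size when the parameter set is bounded, and on any bounded range of error sizes otherwise. An example shows that the latter restriction is necessary.

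*Key words:* demand prediction; data aggregation; clustering; generalized linear models

## 1. Introduction

Items in a retail department often respond in the same way to some features and differently to others. DAC exploits this in three stages. It fits each item separately, uses hypothesis tests and $k$-means to decide which coefficients to pool, and maximizes the likelihood under the resulting equality constraints. The difficulty in analyzing it is that the same data both choose the constraints and determine the final fit.

### 1.1. Main Results and Contributions

We reprove Proposition 3 of Cohen et al. (2022), their main theorem on DAC. We do not revisit their subsequent comparisons with the decentralized estimator (Propositions 4–6).

The original proof rests on two auxiliary propositions, one for the separate fits and one for a fixed pooled model. These draw on the asymptotic theory of Fahrmeir and Kaufmann (1985) and on a finite-sample normality theorem and an eigenvalue bound of Li et al. (2017). The proof then treats the convergence of the $k$-means centers. Finally, it conditions on whether the algorithm makes no error, only Type-I errors, or a Type-II error, and subdivides the second case by the selected model.

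Our proof has a single good event, on which the score at the true parameter $\beta$ is small and the Hessian there is close to its mean. On this event, two deterministic facts hold.

- Every parameter vector with likelihood at least that of $\beta$ is close to $\beta$.
- Once the sample is large enough, $\beta$ satisfies all the constraints that DAC selects.

By the second fact, the refit has likelihood at least that of $\beta$, so the first fact applies to it. We therefore need no theory for pooled models, no conditioning on the selected model, and no union bound over models. We also cite no theorem about maximum likelihood or $k$-means.

### 1.2. Related Literature

The algorithm, the result, and the Gaussian error probability $p(\alpha)$ below are due to Cohen et al. (2022). So is the observation that Type-I errors leave the model correctly specified. Estimation after selection rules that asymptotically do not underfit was studied earlier by Pötscher (1991).

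Localizing an estimator by convexity is classical; see Fahrmeir and Kaufmann (1985), Hjort and Pollard (1993), and Spokoiny (2012). The closest work in method is Kuchibhotla (2018) and Kuchibhotla et al. (2018), who handle data-driven selection through deterministic inequalities that hold for many submodels at once. Comparing the optimal $k$-means cost with that of the true partition is a standard device in spectral clustering (e.g., Lei and Rinaldo 2015). Our contribution is to combine these ideas so that one likelihood level set serves for every stage of DAC.

Section 2 gives the model, Section 3 states the algorithm and results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Model

There are $n\ge2$ items and $d$ features, both fixed, and $m$ observations per item. Demand follows

$$
Y_{i,j}=G(X_{i,j}^\top\beta_i)+e_{i,j},\qquad 1\le i\le n,\quad 1\le j\le m,
$$

with unknown coefficients $\beta=(\beta_1,\dots,\beta_n)\in\mathbb R^{nd}$. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm.

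**Assumption 1.**

1. The pairs $(X_{i,j},Y_{i,j})$ are independent, are identically distributed in $j$ for each $i$, and satisfy $\|X_{i,j}\|\le1$.
2. The function $G:\mathbb R\to\mathbb R$ is nondecreasing and continuously differentiable. Each matrix $J_i^*:=\mathbb E[G'(X_{i,1}^\top\beta_i)X_{i,1}X_{i,1}^\top]$ is positive definite.
3. Given $X_{i,j}$, the noise $e_{i,j}$ has mean $0$ and variance $\phi\,G'(X_{i,j}^\top\beta_i)$, where $\phi>0$ is known. For some $\sigma>0$, we have $\mathbb P[|e_{i,j}|>t]\le2\exp(-t^2/(2\sigma^2))$ for all $t>0$.

These conditions follow from those used in the original proof. The mean and variance formulas come from its exponential family, with $\phi=H_2(\gamma)$ in its notation. The bound on the features enters there through Li et al. (2017). Positive definiteness of $J_i^*$ follows from its nonsingular second-moment matrices and its positive local lower bound on $G'$.

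Each feature $l$ has one of three **aggregation levels**:

- *Aggregate:* the coefficients $\beta_{1,l},\dots,\beta_{n,l}$ are all equal.
- *Individual:* they are pairwise distinct.
- *Cluster:* they take exactly $k_l\ge2$ values, each shared by at least two items. The items sharing a value form a cluster.

The *structure* of the model consists of these levels and the clusters of each cluster-level feature, up to relabeling of clusters. Different features may have different clusters.

Let $H$ be an antiderivative of $G$. The normalized log-likelihood is the concave function

$$
L(b):=\frac1m\sum_{i=1}^n\sum_{j=1}^m\left[Y_{i,j}X_{i,j}^\top b_i-H(X_{i,j}^\top b_i)\right].
$$

The matrix $J(b):=-\nabla^2L(b)$ is block diagonal, with blocks $m^{-1}\sum_jG'(X_{i,j}^\top b_i)X_{i,j}X_{i,j}^\top$. Thus $J^*:=\mathbb E[J(\beta)]=\operatorname{diag}(J_1^*,\dots,J_n^*)$.

## 3. Data Aggregation with Clustering

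We worked from the abstract and appendices of Cohen et al. (2022). The algorithm and theorem are therefore stated in the form in which their Appendix C uses and proves them.

### 3.1. The Algorithm

The inputs are a significance level $\alpha\in(0,1)$, integers $k_l\in\{1,\dots,n\}$, and a closed parameter set $\Theta$ containing $\beta$. The integers $k_l$ must be correct for cluster-level features and are otherwise arbitrary. The main examples of $\Theta$ are $\mathbb R^{nd}$ and a box $[-\bar\beta,\bar\beta]^{nd}$.

Let $z_\alpha:=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function. For $i\ge2$, define $a_{i,l}\in\mathbb R^{nd}$ by $a_{i,l}^\top b=b_{1,l}-b_{i,l}$.

**Algorithm 1 ($\mathrm{DAC}_\alpha$).**

1. *Fit.* Maximize $L$ over $\mathbb R^{nd}$, which fits each item separately. Call the maximizer $\hat b$, and set $\hat V:=\phi J(\hat b)^{-1}$.
2. *Test.* For each $l$ and each $i\ge2$, reject the hypothesis $\beta_{1,l}=\beta_{i,l}$ if $|T_{i,l}|>z_\alpha$, where
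$$T_{i,l}:=\frac{\sqrt m\,a_{i,l}^\top\hat b}{(a_{i,l}^\top\hat Va_{i,l})^{1/2}}.$$
3. *Label.* Label feature $l$ aggregate if none of its tests rejects, individual if all reject, and cluster otherwise.
4. *Partition.* For each feature, partition the items according to its label. Use one block for the aggregate label and singletons for the individual label. For the cluster label, choose a partition into $k_l$ blocks $B$ that minimizes the $k$-means cost $\sum_B\min_{x\in\mathbb R}\sum_{i\in B}(\hat b_{i,l}-x)^2$.
5. *Refit.* Let $\hat\Xi$ be the set of $b\in\Theta$ such that, for each $l$, $b_{i,l}$ is constant on every block of that feature's partition. Return a maximizer $\hat\beta^\alpha$ of $L$ over $\hat\Xi$.

One-dimensional $k$-means can be solved exactly by dynamic programming (Wang and Song 2011). Ties are broken by any measurable rule. If a step is undefined, the algorithm returns a fixed point of $\Theta$, and we count its structure as wrong.

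### 3.2. Theoretical Guarantees

Let $V:=\phi(J^*)^{-1}$ and $\xi\sim\mathcal N(0,V)$. Define

$$
Z_{i,l}:=\frac{a_{i,l}^\top\xi}{(a_{i,l}^\top Va_{i,l})^{1/2}},
\qquad
p(\alpha):=\mathbb P\Big[\max_{i\ge2,\;l}|Z_{i,l}|>z_\alpha\Big].
$$

As in the original paper, $p(\alpha)$ is the probability that the limiting Gaussian contrasts leave the acceptance region of the tests.

**Proposition 1 (Cohen et al. 2022, Proposition 3).** *Consider the model of Section 2 under Assumption 1. There are constants $\eta,\psi,m_0>0$, depending only on the model, such that Algorithm 1 has the following properties for every $\alpha\in(0,1)$.*

*(a) The estimator $\hat\beta^\alpha$ converges to $\beta$ in probability as $m\to\infty$, and*

$$
\lim_{m\to\infty}\mathbb P[\text{the selected structure is wrong}]\le p(\alpha).\tag{1}
$$

*The function $p$ is strictly increasing, takes values in $(0,1)$, and satisfies $p(\alpha)\le(n-1)d\alpha$. In particular, $p(\alpha)\downarrow0$ as $\alpha\downarrow0$.*

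*(b) For all $m\ge m_0z_\alpha^2$ and all $\epsilon>0$,*

$$
\mathbb P\big[\|\hat\beta^\alpha-\beta\|>\epsilon\big]\le\eta\exp\big(-\psi\min\{\epsilon,1\}^2m\big).\tag{2}
$$

*If $\Theta$ is bounded and $D:=\max\{1,\operatorname{diam}\Theta\}$, then for the same $m$ and all $\epsilon>0$,*

$$
\mathbb P\big[\|\hat\beta^\alpha-\beta\|>\epsilon\big]\le\eta\exp\big(-\psi\epsilon^2m/D^2\big).\tag{3}
$$

Inequality (1) is inequality (7) of the original paper. Inequality (3) implies its coordinatewise bound (8) when the coefficients are confined to $[-\bar\beta,\bar\beta]$, a convention that paper uses, for example, in its Eq. (46).

For unbounded $\Theta$, inequality (2) gives (3) on $0<\epsilon\le D$ for any chosen $D\ge1$. The next result shows that the range cannot be extended to all $\epsilon$.

**Proposition 2.** *Let $d=1$, $G(u)=u$, $\beta=0$, and $\Theta=\mathbb R^n$. Let the features be uniform on $[0,1]$, with independent standard normal noise. For any $\alpha$ and any $\eta,\psi>0$, there is an $\epsilon>0$ such that*

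$$
\mathbb P\big[|\hat\beta^\alpha_{1,1}-\beta_{1,1}|>\epsilon\big]>\eta\exp(-\psi\epsilon^2m)\quad\text{for all large }m.
$$

The proof of Proposition 1 is unchanged if the tests use $V$ in place of $\hat V$. It also covers an initial fit restricted to a box with $\beta$ in its interior: choose the radius $r$ below so that the ball of radius $r$ around $\beta$ lies in the box.

## 4. Conclusion

Under Assumption 1, DAC is accurate because, outside an exponentially unlikely event, it never pools unequal coefficients. The true parameter then remains feasible, and the refit lies in the same small likelihood level set as the initial fit. It does not matter which equalities the algorithm overlooks. The central limit theorem is needed only to quantify how often it overlooks one. We have not optimized the dependence of the constants on $n$ and $d$.

## Appendix: Proofs of Statements

We use the multivariate central limit theorem, Slutsky's lemma, and the following form of **Hoeffding's inequality** (Vershynin 2018, Proposition 2.5.2 and Theorem 2.6.2). Let $U_1,\dots,U_m$ be independent and centered, with $\mathbb P[|U_j|>t]\le2\exp(-t^2/K^2)$ for all $t>0$. Then, for an absolute constant $c_0>0$ and all $t>0$,

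$$
\mathbb P\Big[\Big|\frac1m\sum_jU_j\Big|>t\Big]\le2\exp(-c_0mt^2/K^2).
$$

### Proof of Proposition 1

Set $\lambda:=\lambda_{\min}(J^*)/3>0$ and

$$
\omega(s):=\sup\{|G'(y)-G'(x)|:\ |x|\le\|\beta\|,\ |y-x|\le s\}.
$$

Since $G'$ is uniformly continuous on compact sets, $\omega(s)\downarrow0$ as $s\downarrow0$. Fix $r\in(0,1]$ so small that $\omega(r)\le\lambda$ and any two unequal coefficients of the same feature differ by at least $4r$. Define

$$
W:=\|\nabla L(\beta)\|+\|J(\beta)-J^*\|,\qquad
w:=\frac{\lambda r}{3},\qquad
\mathcal E:=\{W\le w\},\qquad
m_0:=\frac{\phi}{2\lambda r^2}.
$$

Both parts follow from three steps, of which the last two are deterministic.

**• Step 1.** *There are constants $\eta,c>0$ such that $\mathbb P[W>t]\le\eta\exp(-cmt^2)$ for all $t>0$ and $m\ge1$.*

The $i$th block of $\nabla L(\beta)$ is $m^{-1}\sum_je_{i,j}X_{i,j}$. Hence each entry of $\nabla L(\beta)$ is an average of $m$ independent, centered, sub-Gaussian variables. The same holds for the entries of the diagonal blocks of $J(\beta)-J^*$, whose summands are bounded.

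There are $N:=nd(d+1)$ such entries, and $W$ is at most the sum of their absolute values. If $W>t$, one of them exceeds $t/N$ in absolute value. Hoeffding's inequality and a union bound give the claim with $\eta=2N$.

**• Step 2.** *On $\mathcal E$, the function $L$ attains its maximum over every closed set containing $\beta$, and every such maximizer $b$ satisfies*

$$
\|b-\beta\|\le2W/\lambda<r.\tag{4}
$$

The formula for the blocks of $J$ and the bound $\|X_{i,j}\|\le1$ give $\|J(b)-J(\beta)\|\le\omega(\|b-\beta\|)$. Therefore, for every $b$,

$$
\|J(b)-J^*\|\le W+\omega(\|b-\beta\|).\tag{5}
$$

On $\mathcal E$, the right-hand side is at most $2\lambda$ when $\|b-\beta\|\le r$. Thus $J(b)\succeq\lambda I$ on this ball, and Taylor's theorem gives

$$
L(b)-L(\beta)\le W\|b-\beta\|-\frac\lambda2\|b-\beta\|^2\qquad\text{for }\|b-\beta\|\le r.
$$

So the level set $A:=\{b:L(b)\ge L(\beta)\}$ has no point with $2W/\lambda<\|b-\beta\|\le r$. Since $2W/\lambda\le2r/3$, it misses the sphere of radius $r$ around $\beta$. Being convex and containing $\beta$, it has no point outside that sphere either.

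Hence $A$ is compact and all its points satisfy (4). Maximizing $L$ over a closed set $F\ni\beta$ amounts to maximizing it over the nonempty compact set $F\cap A$, which proves the claim.

**• Step 3.** *On $\mathcal E$, if $m\ge m_0z_\alpha^2$, every false hypothesis is rejected, $k$-means returns the true clusters whenever it is applied to a cluster-level feature, and*

$$
\|\hat\beta^\alpha-\beta\|\le2W/\lambda.\tag{6}
$$

By Step 2, $\hat b$ exists, $\|\hat b-\beta\|<r$, and $J(\hat b)\succeq\lambda I$. The choice of $r$ then gives

$$
\beta_{i,l}\ne\beta_{i',l}\quad\Longrightarrow\quad|\hat b_{i,l}-\hat b_{i',l}|>2r.\tag{7}
$$

Also $a_{i,l}^\top\hat Va_{i,l}\le2\phi/\lambda$. A false hypothesis therefore has $T_{i,l}^2>2\lambda r^2m/\phi=m/m_0\ge z_\alpha^2$, and is rejected.

Next consider a cluster-level feature. Using the true coefficients as centers shows that its true partition costs at most $\|\hat b-\beta\|^2<r^2$. A block containing two items with unequal coefficients costs more than $r^2$, because by (7) one of their estimates is farther than $r$ from the center. So every block of an optimal partition lies within a true cluster. Both partitions have $k_l$ blocks, so they coincide.

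It follows that each individual-level feature receives singletons, and each cluster-level feature receives either singletons or its true clusters. For an aggregate-level feature, the true coefficients are constant on the blocks of any partition. Thus the closed set $\hat\Xi$ contains $\beta$, and Step 2 gives (6).

**Part (a).** By Step 1, $W\to0$ in probability and $\mathbb P[\mathcal E]\to1$. Consistency now follows from (6).

We next find the limit of the test statistics. On $\mathcal E$ we have $\nabla L(\hat b)=0$, so

$$
\nabla L(\beta)=\bar J(\hat b-\beta),\qquad\text{where }\bar J:=\int_0^1J\big(\beta+t(\hat b-\beta)\big)\,dt.
$$

By (4) and (5), both $\bar J$ and $J(\hat b)$ are within $W+\omega(2W/\lambda)$ of $J^*$ on $\mathcal E$. Both therefore converge to $J^*$ in probability.

The vector $e_{i,j}X_{i,j}$ is centered with covariance $\phi J_i^*$, and the items are independent. The central limit theorem gives $\sqrt m\,\nabla L(\beta)\Rightarrow\mathcal N(0,\phi J^*)$. By Slutsky's lemma, $\sqrt m(\hat b-\beta)\Rightarrow\xi$, while $\hat V\to V$ in probability. A true hypothesis has $a_{i,l}^\top\beta=0$, so the statistics $T_{i,l}$ of the true hypotheses converge jointly in law to the corresponding $Z_{i,l}$.

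By Step 3, on $\mathcal E$ and for $m\ge m_0z_\alpha^2$, the selected structure is wrong exactly when at least one of the following occurs:

- some test for an aggregate-level feature rejects;
- for some cluster-level feature, all tests comparing item 1 with the other members of its cluster reject.

This condition involves only true hypotheses. Its boundary is null for the limit law, since $\mathbb P[|Z_{i,l}|=z_\alpha]=0$. So its probability converges to that of the same condition with $Z$ in place of $T$. Every cluster has at least two items, so the condition requires at least one rejection. The limit is therefore at most $p(\alpha)$, proving (1).

Finally, the vectors $a_{i,l}$ are linearly independent and $V$ is positive definite. Hence $Z$ has a positive density on all of $\mathbb R^{(n-1)d}$. As $z_\alpha$ is positive and strictly decreasing in $\alpha$, the function $p$ takes values in $(0,1)$ and is strictly increasing. Each $Z_{i,l}$ is standard normal, so a union bound gives $p(\alpha)\le(n-1)d\alpha$.

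**Part (b).** Let $m\ge m_0z_\alpha^2$. If $W\le w\min\{\epsilon,1\}$, then $\mathcal E$ holds, and (6) gives $\|\hat\beta^\alpha-\beta\|\le2w\epsilon/\lambda\le\epsilon$. Step 1 therefore yields (2) with $\psi:=cw^2$.

For $\epsilon\le D$, inequality (3) follows from (2) because $\min\{\epsilon,1\}\ge\epsilon/D$. For $\epsilon>D$, its left-hand side is zero because $\hat\beta^\alpha$ and $\beta$ both lie in $\Theta$. □

### Proof of Proposition 2

All steps of the algorithm are defined almost surely. Whatever partition is selected, if $B$ is the block containing item 1, then

$$
\hat\beta^\alpha_{1,1}=\frac{\sum_{i\in B}\sum_jX_{i,j}Y_{i,j}}{\sum_{i\in B}\sum_jX_{i,j}^2}.
$$

Let $\epsilon\ge1$ and $q:=1-\Phi(1)$. With probability $(q/\epsilon)^{nm}$, all observations satisfy $0<X_{i,j}<1/\epsilon$ and $Y_{i,j}>1$. On this event $Y_{i,j}>\epsilon X_{i,j}$ for all $i,j$, so $\hat\beta^\alpha_{1,1}>\epsilon$. Thus

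$$
\mathbb P\big[|\hat\beta^\alpha_{1,1}|>\epsilon\big]\ge\exp\big(-mn\log(\epsilon/q)\big).
$$

Choose $\epsilon$ so large that $n\log(\epsilon/q)<\psi\epsilon^2$. The right-hand side then exceeds $\eta\exp(-\psi\epsilon^2m)$ for all large $m$. □
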